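\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bE}{\mathbf E}
\newcommand{\bD}{\mathbf D}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\be}{\boldsymbol\epsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\dotears}{\texttt{dotears}}
\newcommand{\dopeel}{\texttt{dopeel}}

\title{\dopeel: Minimax DAG estimation from\\ logarithmically many samples per intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}

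\begin{document}
\maketitle

\begin{abstract}
Genome-wide perturbation screens target thousands of genes but measure few cells per target. The consistency theorem for \dotears{}, which learns a linear structural equation model from one hard intervention per node, does not cover this regime. On $p$ nodes it needs at least $p-1$ samples per intervention, interventions that scale all error variances by a common factor $\alpha^{-2}$, and the global optimum of a nonconvex program. We give a polynomial-time estimator, \dopeel{}, that needs none of these. For Gaussian errors and $\alpha\ge1$, we show that the minimax total sample size for exact recovery with probability $1-\delta$ is, up to universal constants,
\[
\left(\frac{p}{\beta^4+\beta^2/\alpha^2}+\frac{\tau}{\beta^2}\right)\log\frac p\delta .
\]
Here $\beta$ bounds the standardized edge weights from below, and $\tau-1$ bounds their sum of squares leaving any node. The same number of samples suffices for sub-Gaussian errors and arbitrary hard interventions of at least this size, including knockouts that set the target to zero. No sparsity, faithfulness, or bound on marginal variances or condition number is assumed.
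\end{abstract}

\section{Introduction}
A Perturb-seq screen knocks down genes one at a time and records the expression of all genes in each cell \cite{replogle}. These data can orient regulatory edges that observational data leave ambiguous. At genome scale, however, there are far fewer cells per knockdown than genes. We ask how many cells each knockdown needs.

Xue, Rao, Sankararaman and Pimentel \cite{xue} model the screen as a linear structural equation model (SEM) on a directed acyclic graph (DAG), with a hard intervention on each of its $p$ nodes. Their estimator \dotears{} reads the error variances off the intervention targets and inserts them into the weighted least squares score of Loh and B\"uhlmann \cite{loh}. Their main theorem asserts consistency of the minimizer. It has three restrictions. \textbf{1.)} Each intervention needs at least $p-1$ samples. At unit variances, the finite-sample condition asks for order $p^2\log p/\xi^2$ samples, where $\xi$ is a score gap. \textbf{2.)} All interventions must scale the error variance of their target by the same factor. \textbf{3.)} The score must be minimized globally over DAGs.

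Logarithmic sample sizes are known under other assumptions. Bello and Honorio \cite{bello} recover the transitive reduction in polynomial time from $O(\sigma_{ub}^2\log(p/\delta))$ samples per intervention. Here $\sigma_{ub}^2$ bounds every marginal variance, so it is exponential in $p$ even for a chain with weights $2$. They choose intervention values large enough to shift the mean of each child, and find the remaining edges with multi-node interventions. Zhang and Li \cite{zhang} obtain entrywise error of order $\sqrt{\log p/\min_k n_k}$ from $n_k$ samples in system $k$. They allow confounding and count data, which we do not. Their bound needs mean shifts, grows with sums of weights over ancestral sets, and concerns the optimum of a nonconvex program. Neither result covers the centered interventions of \cite{xue}. H\"utter and Rigollet \cite{hutter} treat centered interventions and allow cycles, but assume unit error variances, a weight matrix of operator norm below one, and sample sizes polynomial in $p$.

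For observational data with equal error variances and in-degree $d$, order $d\log p$ samples suffice \cite{gao}. Daskalakis, Kandiros and Yao \cite{dky} remove the condition number from this bound by working with regression residuals. They introduce the parameter $\tau$ used below and identify the factor $\max(\beta^{-4},\tau\beta^{-2})$. Their upper and lower bounds differ by a factor $d$, and their polynomial-time algorithm needs bounded marginal variances.

We present \dopeel{}, which removes all three restrictions and attains the minimax sample size in every parameter. It rests on an inequality: a hard intervention on a node shrinks the conditional variance of the node's \emph{fitted value} whenever the node has a child, and the guaranteed factor depends only on the outgoing weights. Sinks can therefore be found without estimating any error variance. When the variance factor is shared, as in \cite{xue}, a second version needs no observational data.

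Several ingredients are borrowed. Ordering by repeated removal of sinks or sources appears in \cite{ghoshal,chen,li}. Our residual checks are invariance tests in the sense of \cite{peters}, related to Chow's forecast test \cite{chow}. The second version combines the variance estimate of \cite{xue} with the top-down rule of \cite{chen}, and adds a check that gives the sharp dependence on $\alpha$. We control pooled designs by the small-ball method \cite{km}.

\section{Model}
\subsection{Formulation}
Let $G$ be a DAG on $[p]$, $p\ge2$, with weighted adjacency matrix $W_0=(w_{ij})$. System $0$ is observational and supplies $\bX^{(0)}\in\RR^{n_0\times p}$. System $k\in[p]$ targets node $k$ and supplies $\bX^{(k)}\in\RR^{m\times p}$. The total sample size is $n=n_0+pm$. Each sample from system $k$ satisfies
\[
X_j^{(k)}=\sum_i w_{ij}X_i^{(k)}+\epsilon_j^{(k)}\qquad (j\ne k).
\]

\begin{assumption}\label{a:noise}
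The errors are independent across nodes, samples and systems. Each $\epsilon_j^{(k)}$, $j\neq k$, has mean zero and unknown variance $\sigma_j^2>0$, and $\|\epsilon_j^{(k)}/\sigma_j\|_{\psi_2}\le K$ for a known $K\ge2$.
\end{assumption}

Define the standardized weights $b_{ij}=w_{ij}\sigma_i/\sigma_j$, and let $\tau$ satisfy
\begin{equation}\label{eq:tau}
1+\sum_j b_{ij}^2\le\tau\qquad\text{for all } i.
\end{equation}
An edge $i\to j$ is \emph{irreducible} if it is the only directed path from $i$ to $j$. Let $\beta\in(0,1]$ be a lower bound on $|b_{ij}|$ over the irreducible edges. Other edges may be arbitrarily weak unless we say otherwise. A set of nodes is \emph{ancestral} if it contains the parents of all its members.

Fix $\delta\in(0,1/8]$ and put $t=\log(p/\delta)$. The letters $C,c$ denote positive constants that depend only on $K$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms.

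\subsection{Interventions}
\begin{assumption}\label{a:hard}
Let $\bz_k\in\RR^m$ be column $k$ of $\bX^{(k)}$. The collection $(\bz_1,\dots,\bz_p)$ is independent of the errors.
\end{assumption}

The intervention values may be random or deterministic, with any mean and spread. Their size is $s_k=\|\bz_k\|/(\sigma_k\sqrt m)$. A knockout $\mathrm{do}(X_k=0)$ has $s_k=0$. The next assumption is the interventional model of \cite{xue}, and we use it only where stated.

\begin{assumption}\label{a:alpha}
For an unknown $\alpha\in(0,\infty)$, the entries of the vectors $\alpha\bz_k/\sigma_k$ are independent, with mean zero, variance one and $\psi_2$ norm at most $K$.
\end{assumption}

\section{dopeel}
\dopeel{} estimates a topological order and then regresses each node on its predecessors. Its only tuning parameter is $L=A\sqrt t$, where $A\geq1$ is a large constant depending only on $K$. It is not given $\beta$, $\tau$, $\alpha$ or any $\sigma_j$. Put $\nu=L/\sqrt m$. Let $P_k$ be the orthogonal projection of $\RR^m$ onto the span of $\bz_k$, and let $\Pi_k=I-P_k$. Nodes selected in the same round are ordered by index, and a round that selects no node counts as a failure.

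\subsection{Fitted values reveal sinks under arbitrary hard interventions}
Two nodes show that \dotears{} depends on Assumption~\ref{a:alpha}. Take $X_1\overset{w}{\to}X_2$ with unit error variances and centered interventions of variances $v_1,v_2$. Its unpenalized population loss sums the mean squared residuals over the three systems, with weight $1/v_j$ on node $j$. The targets contribute a constant. Omitting it, the minima over the true and the reversed orientation are
\[
\frac2{v_1}+\frac2{v_2}\qquad\text{and}\qquad
\frac1{v_1}\Big(2-\frac{w^2}{1+w^2+v_2}\Big)+\frac{2+w^2(1+v_1)}{v_2}.
\]
For $w=1/2$, $v_1=1/16$ and $v_2=1/9$ the second is smaller. Factors $\alpha=4$ and $\alpha=3$ on the two targets thus reverse the edge, even with unlimited data.

We use a different signal. Let $U$ be ancestral and $k\in U$. Let $\hat X_k$ be the best linear predictor of $X_k$ from $X_{U\setminus k}$ in the observational system, and evaluate the same linear function in system $k$. Lemmas~\ref{l:couple} and~\ref{l:shrink} give
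\begin{equation}\label{eq:key}
\Var\big(\hat X_k^{(k)}\,\big|\,X_k^{(k)}\big)\le\frac{\Var\big(\hat X_k^{(0)}\big)}{1+\sum_{j\in U}b_{kj}^2},
\end{equation}
with equality when $k$ is a sink of $U$. This compares two scalar variances, so testing it does not become harder when the covariance matrix is ill conditioned. A node that passes has small outgoing weights. Its regression residual then contains a multiple of each child's error, which the intervention on that child exposes.

\paragraph{Procedure 1.}
Split $\bX^{(0)}$ into $\bX^{\rm ref}$ with $m$ rows and $\bX^{\rm fit}$ with $N=n_0-m$ rows. For $P\in\{I,P_j\}$ compute the leverage
\[
h_j(P)=\sup_{v\ne0}\ \|P\bX^{(j)}v\|\,/\,\|\bX^{\rm fit}v\|.
\]
Start with $U=[p]$. For each $k\in U$, let $\hat\phi\in\RR^p$ be the least squares coefficients of $X_k$ on $X_{U\setminus k}$ in $\bX^{\rm fit}$, padded with zeros. Put $\hat v=e_k-\hat\phi$ and $\hat\rho=\|\bX^{\rm fit}\hat v\|/\sqrt N$. Select $k$ if
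\begin{align}
\|\Pi_k\bX^{(k)}\hat\phi\|&\ge(1-3\nu)\|\bX^{\rm ref}\hat\phi\|,\label{T1}\\
\|P\bX^{(j)}\hat v\|&\le\hat\rho\big\{2\sqrt{\rk P}+4L(1+h_j(P))\big\}
\quad\text{for all } j\in U\setminus k,\ P\in\{I,P_j\}.\label{T2}
\end{align}
Place all selected nodes after the rest of $U$, delete them from $U$, and repeat.

\subsection{A shared factor makes observational data unnecessary}
For the next procedure we let each intervention supply two batches of $m$ rows, $\bY^{(k)}$ and $\bX^{(k)}$. Halving $m$ affects only constants. The symbols $\bz_k$ and $P_k$ refer to the second batch.

\paragraph{Procedure 2.}
Start with $S=\emptyset$. For each $j\notin S$, regress $X_j$ on $X_S$ in the pooled batches $\bY^{(l)}$, $l\in[p]\setminus j$. Let $\hat v_j$ be $e_j$ minus the coefficient vector, and let $\hat\rho_j^2$ be the residual sum of squares divided by $(p-1)m-|S|$. Put $\hat s_j=\|\bz_j\|/\sqrt m$, $Q_j=\hat\rho_j/\hat s_j$ and $Q=\min_{j\notin S}Q_j$. Select $j$ if
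\begin{align}
Q_j&\le(1+8\nu)Q,\label{S1}\\
\|P\bX^{(i)}\hat v_j\|&\le3Q\hat s_j\big(\sqrt{\rk P}+L\big)
\quad\text{for all } i\notin S\cup\{j\},\ P\in\{I,P_i\}.\label{S2}
\end{align}
Append all selected nodes to $S$ and repeat. If only one node remains, append it.

\subsection{Edge estimation and computation}
\paragraph{Procedure 3.}
Given an order, regress each $X_j$ on its predecessors, using all $n-m$ samples outside system $j$. Let $\Gamma$ be the Gram matrix of this regression, and let $\hat\sigma_j^2$ be the residual sum of squares divided by the residual degrees of freedom. Set the coefficient of $X_i$ to zero if its magnitude is at most $2L\hat\sigma_j\sqrt{(\Gamma^{-1})_{ii}}$. The resulting coefficients form $\hat W=(\hat w_{ij})$.

\medskip
Each procedure uses at most $p^2$ least squares fits and $O(p^3)$ norm comparisons, so all three run in polynomial time.

\section{Results}
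Write $\gamma(\beta,s)=\min\{1,\ \beta^4+\beta^2s^2\}$. The first theorem needs no model for the intervention values.

\begin{theorem}\label{t:general}
Let Assumptions~\ref{a:noise} and~\ref{a:hard} hold, and condition on intervention values with $\min_ks_k\ge s\ge0$. If
\[
m\ge\frac{C\log(p/\delta)}{\gamma(\beta,s)}\qquad\text{and}\qquad n_0\ge2m+\frac{C\,(p+\log(p/\delta))}{\beta^2},
\]
then with probability at least $1-\delta$ every round of Procedure 1 selects exactly the sinks of $U$. In particular, it returns a topological order of $G$.
\end{theorem}

In the model of \cite{xue}, no system needs more than logarithmically many samples.

\begin{theorem}\label{t:shared}
Let $p\ge3$ and let Assumptions~\ref{a:noise}--\ref{a:alpha} hold, with any $n_0\ge0$. If $m\ge C\log(p/\delta)/\gamma(\beta,1/\alpha)$, then with probability at least $1-\delta$ every round of Procedure 2 selects exactly the remaining nodes whose parents all lie in $S$. In particular, it returns a topological order of $G$.
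\end{theorem}

The error in the weights is governed by the total sample size, rather than by the sample size of the smallest system.

\begin{theorem}\label{t:edges}
Let Assumptions~\ref{a:noise} and~\ref{a:hard} hold, with $n\ge\max\{3m,C(p+t)\}$. Run Procedure 3 on a fixed topological order of $G$. With probability at least $1-\delta$, $\hat W$ has no false edge and
\[
\max_{i,j}\frac{\sigma_i}{\sigma_j}|\hat w_{ij}-w_{ij}|\le C\sqrt{\frac{\tau t}{n}},\qquad
\max_j\Big|\frac{\hat\sigma_j}{\sigma_j}-1\Big|\le C\sqrt{\frac tn}.
\]
If every edge has $|b_{ij}|\ge\beta$ and $n\ge C\tau t/\beta^2$, the support of $\hat W$ on this event is exactly $G$.
\end{theorem}

When Procedure 1 or 2 succeeds, its output is an order determined by $G$ alone. Theorem~\ref{t:edges} therefore combines with either earlier theorem by a union bound, on the same data. For example, fix any model of \cite{xue}, with or without a shared $\alpha$, and let all its sample sizes $n_k$ grow. Taking $m=\min\{n_1,\dots,n_p,\lfloor n_0/3\rfloor\}$ and $\delta=1/m$ gives consistent estimates of $G$, $W_0$ and the error variances.

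We next show that the rates are optimal. Let $p\ge4$, $\beta\in(0,1]$, $\tau\ge2$ and $\alpha\in[1,\infty]$. Let $\mathcal M$ be the class of models with Gaussian errors that satisfy \eqref{eq:tau}, have $|b_{ij}|\ge\beta$ on every edge, and have independent $\Nor(0,\sigma_k^2/\alpha^2)$ intervention values. The case $\alpha=\infty$ is a knockout.

\begin{theorem}\label{t:lower}
Consider any method with a fixed sampling budget. It may know $\beta,\tau,\alpha$, and may choose the system of each sample in the light of earlier samples.
\begin{enumerate}
\item[(i)] If it returns a topological order with probability at least $1-\delta$ on all of $\mathcal M$, its budget of interventional samples is at least $pt/\{12(\beta^4+\beta^2/\alpha^2)\}$, however many observational samples it has.
\item[(ii)] If it returns $G$ with probability at least $1-\delta$ on all of $\mathcal M$, its total budget is also at least $\tau t/(36\beta^2)$.
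\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:minimax}
Up to universal constants, the smallest total sample size that allows exact recovery on $\mathcal M$ with probability $1-\delta$ is
\[
\left(\frac{p}{\beta^4+\beta^2/\alpha^2}+\frac{\tau}{\beta^2}\right)\log\frac p\delta,
\]
and \dopeel{} attains it in polynomial time. For $\alpha<\infty$, an allocation $(n_0,m)$ allows exact recovery if and only if, up to universal constants,
\[
m\gtrsim\frac{\log(p/\delta)}{\beta^4+\beta^2/\alpha^2}\qquad\text{and}\qquad n_0+pm\gtrsim\frac{\tau\log(p/\delta)}{\beta^2}.
\]
\end{corollary}

If all $|b_{ij}|\le1$ we may take $\tau=p$, and the second condition follows from the first. Even a complete DAG is then recovered from logarithmically many samples per intervention. So is the chain with weights $2$, for which $\tau=5$. All proofs are in the Supplementary Material.

\section{Discussion}
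The cost of a screen has two parts. Orientation needs a logarithmic number of samples from each intervention, whatever the density or conditioning of the graph. Edge selection depends on $\tau$, but draws on all samples together. Theorems~\ref{t:general} and~\ref{t:edges} reach the total in Corollary~\ref{c:minimax} for any hard interventions with $s_k\gtrsim1/\alpha$. A shared variance factor therefore improves the total by at most a constant.

Our guarantees concern a new estimator. The two-node example shows that minimizing the \dotears{} loss cannot give Theorem~\ref{t:general}. We have not shown that the condition on $n_0$ in that theorem is necessary, although it does not affect the order of the minimax total. Like \cite{xue}, we assume linearity, independent errors and hard interventions on every node. The constants are not optimized, and we report no experiments.

\section{Supplementary Material}
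\subsection{Notation and lemmas}
The procedures commute with rescaling of the variables. For the upper bounds we therefore take all $\sigma_j=1$, so that $W_0=B=(b_{ij})$. We also condition on the intervention values.

Let $T=(I-B)^{-1}$ and $x_i=Te_i$. The entry $T_{li}$ sums the products of weights along directed paths from $l$ to $i$, and $T_{ii}=1$. If $U$ is ancestral, then $\{x_i:i\in U\}$ is a basis of $\RR^U$, the space of vectors supported on $U$. The $i$th row of $I-B$ is $a_i=e_i-\sum_jb_{ij}e_j$, and
\begin{equation}\label{eq:dual}
\langle a_i,Tv\rangle=v_i,\qquad\langle a_i,x_l\rangle=\mathbf 1\{i=l\},\qquad\|a_i\|^2\le\tau.
\end{equation}
Let $\bE^{(k)}$ be the matrix of errors in system $k$. For $k\neq0$, fill its $k$th column with auxiliary independent $\Nor(0,1)$ variables.

Call a vector or matrix \emph{standard} if its entries are independent and centered, with variance one and $\psi_2$ norm at most $C$. If $\bE$ is standard and $u$ is a fixed unit vector, then $\bE u$ is standard \cite[Proposition 2.6.1]{hdp}. Each of the following published bounds fails with probability at most $2e^{-cL^2}$.
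\begin{itemize}
\item[(C1)] For a standard vector $y$, a fixed vector $a$ and a fixed matrix $M$, we have $|\langle a,y\rangle|\le L\|a\|$ and $\big|\|My\|-\|M\|_F\big|\le L\|M\|$ (\cite[Theorem 2.6.3]{hdp} and \cite[Theorem 2.1]{rv}).
\item[(C2)] For a standard $d\times p$ matrix $\bE$, we have $\|\bE\|\le\sqrt d+C(\sqrt p+L)$. If $\sqrt d\ge\sqrt p+L$, then also $\|\bE^\top\bE/d-I\|\le C(\sqrt p+L)/\sqrt d$ \cite[Theorem 4.6.1]{hdp}.
\end{itemize}
We also apply (C1) conditionally, when the coefficients are independent of $y$. Since $\rk\Pi_k\ge m-1$ and $L\ge1$, it gives, for $u$ independent of $\bE^{(k)}$ and $P\in\{I,P_k,\Pi_k\}$,
\begin{equation}\label{eq:proj}
\|P\bE^{(k)}u\|\le(\sqrt{\rk P}+L)\|u\|,\qquad\|\Pi_k\bE^{(k)}u\|\ge(1-2\nu)\sqrt m\,\|u\|.
\end{equation}

\begin{lemma}\label{l:couple}
Let $u=Tv$ and $\bl_k=\bz_k-\bE^{(k)}x_k$. Then $\bX^{(0)}v=\bE^{(0)}u$, and for $k\in[p]$,
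\[
\bX^{(k)}v=\bE^{(k)}u+u_k\bl_k=\bE^{(k)}(u-u_kx_k)+u_k\bz_k.
\]
\end{lemma}

\begin{lemma}\label{l:shrink}
Let $U$ be ancestral and $k\in U$. Put $\chi=\sum_{j\in U}b_{kj}^2$ and $\theta=\chi/(1+\chi)$. Let $f^*$ be the projection of $x_k$ onto $H=\mathrm{span}\{x_i:i\in U\setminus k\}$, and let $r^*=x_k-f^*$. Then
\[
r^*=\frac{e_k-\sum_{j\in U}b_{kj}e_j}{1+\chi},\qquad\|f^*-f^*_kx_k\|^2\le(1-\theta)\|f^*\|^2.
\]
If $\chi>0$, $f\in H$ and $\|f-f^*\|\le\sqrt\theta/10$, then $f\ne0$ and $\|f-f_kx_k\|\le(1-\theta/4)\|f\|$.
\end{lemma}

\begin{lemma}\label{l:ball}
Let $\bD$ be a prescribed selection of $d\ge C(p+L^2)$ rows of the data. With probability at least $1-e^{-2L^2}$, the following holds for all $v\in\RR^p$ and $a>0$ simultaneously. If at least half of the entries of $\bD v$ have variance at least $a$, then $\|\bD v\|^2\ge cad$.
\end{lemma}

\begin{lemma}\label{l:design}
Let $p\ge3$ and $m\ge CL^2$. Let $S$ be ancestral with $1\le|S|\le p-2$, and let $j\notin S$. Form $\bD$ by stacking the matrices $\bY^{(l)}(I-B)$, $l\in[p]\setminus j$, and keeping the columns in $S$. With probability at least $1-Ce^{-cL^2}$, $\bD$ has full column rank and $\tr\big((\bD^\top\bD)^{-1}\big)\le C/m$.
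\end{lemma}

\paragraph{The union bound.}
We apply these bounds only at the sets $U$ or $S$ visited by an error-free run. There are at most $p$ such sets, and they are ancestral and nonrandom. Each proof uses at most $Cp^3$ bounds, so for large $A$ they hold together with probability at least $1-\delta$. We argue on this event. It suffices to show that the round at each of these sets is correct, since by induction the actual run then visits no other set.

\subsubsection{Proof of Lemma \ref{l:couple}}
The observational identity is the SEM. For $k\in[p]$, put $\mathbf Z=(\bE^{(k)}+\bl_ke_k^\top)T$. The matrix $\mathbf Z(I-B)$ agrees with $\bE^{(k)}$ outside column $k$, and $\mathbf Ze_k=\bE^{(k)}x_k+\bl_k=\bz_k$. These are the equations of system $k$, whose solution is unique by acyclicity. Hence $\mathbf Z=\bX^{(k)}$.\qed

\subsubsection{Proof of Lemma \ref{l:shrink}}
Let $a$ be the restriction of $a_k$ to $U$. By \eqref{eq:dual}, $H$ is the orthogonal complement of $a$ in $\RR^U$, and $\langle a,x_k\rangle=1$. Thus $r^*=a/\|a\|^2$, which is the stated formula. It follows that $\|r^*\|^2=1-\theta$ and $f_k^*=\theta$, and that the projection of $e_k$ onto $H$ has squared norm $1-1/\|a\|^2=\theta$.

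Put $F=\|f^*\|$. Since $\|x_k\|^2=F^2+1-\theta\ge1$, we have
\[
F^2\ge\theta,\qquad\theta\|x_k\|^2=\theta F^2+\theta(1-\theta)\le F^2.
\]
Let $f\in H$ satisfy $\|f-f^*\|\le\kappa\sqrt\theta$, where $0\le\kappa\le1/10$. Then $\|f-f^*\|\le\kappa F$. Because $f-f^*\in H$, we also have $|f_k-\theta|\le\sqrt\theta\,\|f-f^*\|\le\kappa\theta$. Further, $\langle f,x_k\rangle=\langle f,f^*\rangle\ge(1-\kappa)F^2$. Therefore
\[
\|f\|^2-\|f-f_kx_k\|^2=f_k\big(2\langle f,x_k\rangle-f_k\|x_k\|^2\big)
\ge(1-\kappa)(1-3\kappa)\theta F^2\ge\frac{(1-\kappa)(1-3\kappa)}{(1+\kappa)^2}\,\theta\|f\|^2 .
\]
The last fraction equals $1$ at $\kappa=0$ and exceeds $1/2$ at $\kappa=1/10$. Both inequalities follow, using $\sqrt{1-\theta/2}\le1-\theta/4$. Finally, $\|f\|\ge0.9F>0$ when $\chi>0$.\qed

\subsubsection{Proof of Lemma \ref{l:ball}}
By Lemma~\ref{l:couple}, an entry $Y$ of $\bD v$ is a constant plus a linear form in a standard vector. Hence $\EE Y^4\le C(\EE Y^2)^2$. If $\Var Y\ge a$, the Paley--Zygmund inequality gives $\PP(Y^2\ge a/2)\ge\pi_0$, where $\pi_0>0$ depends only on $K$. So the number of entries with $Y^2\ge a/2$ has mean at least $\pi_0d/2$.

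The sets $\{x:\langle x,v\rangle^2\ge a/2\}$ are unions of two half-spaces, so they form a class of VC dimension $O(p)$. The expected largest deviation of the count from its mean, over all $(v,a)$, is then at most $C\sqrt{pd}$. This is \cite[Theorem 8.3.23]{hdp}, whose proof by symmetrization and chaining uses only independence of the rows. By the bounded differences inequality, the largest deviation is at most $C\sqrt{pd}+L\sqrt d\le\pi_0d/4$ with probability at least $1-e^{-2L^2}$. On this event $\|\bD v\|^2\ge\pi_0ad/8$.\qed

\subsubsection{Proof of Lemma \ref{l:design}}
Choose $i\notin S\cup\{j\}$. By Lemma~\ref{l:couple}, block $i$ of $\bD$ is a standard matrix $\bE$. Write $\bD^\top\bD=\bE^\top\bE+\Gamma'$, where $\Gamma'$ comes from the other $(p-2)m\ge pm/3$ rows. For $u\in\RR^S$, the entries of $\bD u$ in block $l$ have variance $q_l(u)=\|u-u_lx_l\|^2$.

We first show that $\Gamma'$ has at most one small eigenvalue. Every plane in $\RR^S$ contains a unit vector $u$ with $u_l=0$, for which $q_l(u)=1$. The nonnegative quadratic form $q_l$ thus has trace at least $1$ on every plane. Of any two orthonormal vectors, one therefore has $q_l\ge1/2$ for at least half of the blocks in $\Gamma'$. Apply this to eigenvectors for the two smallest eigenvalues of $\Gamma'$. Since Lemma~\ref{l:ball} is uniform over vectors, every eigenvalue of $\Gamma'$ except the smallest is at least $cpm$. The same is then true of $\bD^\top\bD$. If $|S|=1$ this step is not needed.

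Let $u_0$ be a unit eigenvector for the smallest eigenvalue of $\Gamma'$. It is independent of $\bE$, so $\|\bE u_0\|\ge\sqrt m/2$ by (C1). Also $\|\bE\|\le C\sqrt{pm}$ by (C2). For $u=au_0+w$ with $w\perp u_0$, we have $cpm\|w\|^2\le u^\top\Gamma'u\le\|\bD u\|^2$, and hence
\[
\tfrac12\sqrt m\,|a|\le\|\bE u\|+C\sqrt{pm}\,\|w\|\le C\|\bD u\|.
\]
The smallest eigenvalue of $\bD^\top\bD$ is therefore at least $cm$. The trace of the inverse is at most $1/(cm)+p/(cpm)$.\qed

\subsection{Proof of Theorem \ref{t:general}}
Let $\bE^{\rm fit}$ be the error matrix of $\bX^{\rm fit}$, and put $\hat\Sigma=(\bE^{\rm fit})^\top\bE^{\rm fit}/N$. The sample size conditions and (C2) give
\[
\|\hat\Sigma-I\|\le\frac\beta{20},\qquad\|\bE^{(j)}\|\le1.5\sqrt N\ \ (j\in[p]),\qquad L\le\frac{\beta\sqrt N}{250},\qquad\nu\le\frac{\sqrt{\gamma(\beta,s)}}{100}.
\]
In particular, $0.97\|u\|\le\|\bE^{\rm fit}u\|/\sqrt N\le1.03\|u\|$ for all $u$. By Lemma~\ref{l:couple}, $h_j(P)$ is the supremum of $\|P(\bE^{(j)}u+u_j\bl_j)\|/\|\bE^{\rm fit}u\|$. Bounding this ratio from above, and evaluating it at $u=e_j$, gives
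\begin{equation}\label{eq:lev}
h_j(P)\le2+\frac{2\|P\bl_j\|}{\sqrt N},\qquad\|P\bl_j\|\le1.5\,(1+h_j(P))\sqrt N.
\end{equation}

Fix $U$ and $k\in U$, and use the notation of Lemma~\ref{l:shrink}. Put $f=T\hat\phi\in H$, $r=T\hat v$, $\Delta=f-f^*=r^*-r$ and $\rho=\|r^*\|\le1$. The normal equations give $\langle\Delta,\hat\Sigma r\rangle=0$. Since $\Delta\perp r^*$, this reads $\langle\Delta,\hat\Sigma\Delta\rangle=\langle\Delta,(\hat\Sigma-I)r^*\rangle$. Consequently
\begin{equation}\label{eq:ols}
\|\Delta\|\le\beta\rho/10,\qquad\rho\le\|r\|\le1.01\rho,\qquad0.97\rho\le\hat\rho\le1.03\rho,
\end{equation}
where the last bound uses $\|\bE^{\rm fit}r\|\le\|\bE^{\rm fit}r^*\|$. The vectors $f$ and $r$ depend only on $\bE^{\rm fit}$. Lemma~\ref{l:couple}, (C1) and \eqref{eq:proj} therefore give
\begin{gather}
\Pi_k\bX^{(k)}\hat\phi=\Pi_k\bE^{(k)}(f-f_kx_k),\qquad
\big|\|\bX^{\rm ref}\hat\phi\|-\sqrt m\|f\|\big|\le\nu\sqrt m\|f\|,\label{eq:fit}\\
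\big|\|P\bX^{(j)}\hat v\|-|r_j|\,\|P\bl_j\|\big|\le1.01(\sqrt{\rk P}+L).\label{eq:res}
\end{gather}

\paragraph{Sinks are selected.}
If $k$ is a sink of $U$, then $r^*=e_k$, $\rho=1$, $H=\RR^{U\setminus k}$ and $f_k=0$. Test \eqref{T1} holds by \eqref{eq:proj} and \eqref{eq:fit}, because $1-2\nu\ge(1-3\nu)(1+\nu)$.

Here $\Delta$ is the least squares coefficient of column $k$ of $\bE^{\rm fit}$ on the columns in $U\setminus k$. Given those columns, each $\Delta_j$ is a linear form in column $k$, with coefficient norm at most $1/(0.97\sqrt N)$. So (C1) gives $|r_j|\le L/(0.97\sqrt N)$ for $j\in U\setminus k$. By \eqref{eq:lev} and \eqref{eq:res},
\[
\|P\bX^{(j)}\hat v\|\le1.01(\sqrt{\rk P}+L)+2L(1+h_j(P)).
\]
As $\hat\rho\ge0.97$, test \eqref{T2} holds.

\paragraph{Other nodes are not selected.}
Suppose $k$ has a child in $U$ and passes both tests. Let $j$ be its earliest child in $U$ in some topological order. A longer path from $k$ to $j$ would lie in $U$ and start with an earlier child. So $k\to j$ is irreducible, and $b:=|b_{kj}|\ge\beta$.

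Since $\chi\ge\beta^2$, \eqref{eq:ols} gives $\|\Delta\|\le\sqrt\chi\,\rho/10=\sqrt\theta/10$. By Lemma~\ref{l:shrink}, \eqref{eq:proj} and \eqref{eq:fit}, test \eqref{T1} implies
\[
(1+\nu)(1-\theta/4)\ge(1-3\nu)(1-\nu).
\]
Hence $\theta\le20\nu\le1/5$, and
\begin{equation}\label{eq:small}
b^2\le\chi\le25\nu\le\tfrac14,\qquad|r_j|\ge\frac b{1+\chi}-\frac\beta{10}\ge0.7b.
\end{equation}

Put $\Lambda_P=|r_j|\,\|P\bl_j\|$. By \eqref{eq:lev} and \eqref{eq:small},
\[
Lh_j(P)\le2L+\frac{2L\Lambda_P}{0.7\beta\sqrt N}\le2L+\frac{\Lambda_P}{80}.
\]
Test \eqref{T2} and \eqref{eq:res} now give
\[
\Lambda_P\le1.01(\sqrt{\rk P}+L)+1.03\big(2\sqrt{\rk P}+12L+\Lambda_P/20\big),
\]
so $\Lambda_P\le4\sqrt{\rk P}+15L$. We use this twice.

For $P=I$, note that $\|\bl_j\|\ge\|\Pi_j\bE^{(j)}x_j\|\ge0.98\sqrt m\|x_j\|$, while $\Lambda_I\le4.15\sqrt m$. Hence $|r_j|\,\|x_j\|\le5$. For $P=P_j$, write $\bz_j=P_j\bl_j+P_j\bE^{(j)}x_j$ to obtain
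\[
0.7\,bs\sqrt m\le|r_j|\,\|\bz_j\|\le19L+2L|r_j|\,\|x_j\|\le29L.
\]
Thus $bs\le42\nu$. Together with \eqref{eq:small}, this yields
\[
\gamma(\beta,s)\le b^4+b^2s^2\le(25^2+42^2)\nu^2<\gamma(\beta,s),
\]
a contradiction.\qed

\subsection{Proof of Theorem \ref{t:shared}}
We may assume $\nu\le\sqrt{\gamma(\beta,1/\alpha)}/200$. Assumption~\ref{a:alpha} and (C1) give $|\alpha\hat s_j-1|\le\nu$ for all $j$, and we condition on intervention values with this property.

Fix $S$ with $|S|\le p-2$ and $j\notin S$. Put $d=(p-1)m-|S|\ge2m-2$ and $u=T\hat v_j$. The vector $u$ is independent of the errors in the second batches. Since $S$ is ancestral, the matrix $\bD$ of Lemma~\ref{l:design} has the same column span as the regressors. If $S=\emptyset$, all terms involving $\bD$ vanish. Let $\be_j$ collect the errors of node $j$ in the pooled rows, so that $\be_j$ is independent of $\bD$. Call $j$ \emph{ready} if all its parents lie in $S$.

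\paragraph{Residual variances.}
If $j$ is ready, its residual vector is a rank $d$ projection of $\be_j$. Thus $|\hat\rho_j-1|\le\nu$ and $|Q_j/\alpha-1|\le3\nu$.

If $j$ is not ready, let $i$ be its latest parent outside $S$ in some topological order. No node of $S$ descends from $i$, and hence no other parent of $j$ does. So $i\to j$ is irreducible and $b:=|b_{ij}|\ge\beta$. In system $l\ne j$ we can write
\[
X_j=\big(\epsilon_j+b_{ij}\epsilon_i\mathbf 1\{l\ne i\}\big)+R,
\]
where neither $R$ nor $X_S$ involves $\epsilon_i$ or $\epsilon_j$. Over the pooled rows the bracket equals $Vy$, where $y$ is standard and $V$ is diagonal. Of the diagonal entries, $m$ equal $1$ and the rest equal $\sqrt{1+b^2}$.

Let $P'$ project onto the orthogonal complement of the columns of $\bD$ and the vector of values of $R$. It is independent of $y$ and has rank at least $d-1$. Its diagonal entries lie in $[0,1]$, so
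\[
\|P'V\|_F^2\ge(d-1)+b^2(d-1-m)\ge(d-1)(1+b^2/3),\qquad\|P'V\|^2\le3(1+b^2/3).
\]
The residual norm is at least $\|P'Vy\|$. By (C1), $\hat\rho_j\ge(1-3\nu)\sqrt{1+b^2/3}$, and so
\begin{equation}\label{eq:Q}
Q_j/\alpha\ge(1-4\nu)\sqrt{1+b^2/3}.
\end{equation}
Some node is ready. Hence $1-4\nu\le Q/\alpha\le1+3\nu$, and $0.95\le Q\hat s_j\le1.05$ for every $j$.

\paragraph{Ready nodes are selected.}
Test \eqref{S1} holds because $1+3\nu\le(1+8\nu)(1-4\nu)$. For ready $j$ we have $u=e_j-(\bD^\top\bD)^{-1}\bD^\top\be_j$, with the second term supported on $S$. Lemma~\ref{l:design} and (C1) give $\|u-e_j\|\le C\nu\le1$. For $i\notin S\cup\{j\}$ we have $u_i=0$, so $\bX^{(i)}\hat v_j=\bE^{(i)}u$. Test \eqref{S2} now follows from \eqref{eq:proj} and $\|u\|\le2$.

\paragraph{Other nodes are not selected.}
Suppose $j$ is not ready and passes both tests, and take $i$ and $b$ as above. By \eqref{S1} and \eqref{eq:Q}, $\sqrt{1+b^2/3}\le(1+8\nu)^2$, so $b^2\le110\nu$.

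Since $u-x_j\in\RR^S$, we have $u_i=T_{ij}=b_{ij}$. Lemma~\ref{l:couple} gives $\bX^{(i)}\hat v_j=\bE^{(i)}g+b_{ij}\bz_i$, where $g=u-u_ix_i$. Applying $\Pi_i$ and using \eqref{S2} with $P=I$ yields $(1-2\nu)\|g\|\le3.15(1+\nu)$, so $\|g\|\le4$. Then \eqref{S2} with $P=P_i$ yields $b\|\bz_i\|\le(3.15+4)(1+L)\le15L$, so $b/\alpha\le16\nu$. Therefore
\[
\gamma(\beta,1/\alpha)\le b^4+b^2/\alpha^2\le(110^2+16^2)\nu^2<\gamma(\beta,1/\alpha),
\]
a contradiction.\qed

\subsection{Proof of Theorem \ref{t:edges}}
Fix $j$, let $S$ be its set of predecessors, and let $\bD$ consist of the $n-m$ rows outside system $j$. Take $i\in S$, $v\in\RR^S$ and $u=Tv$. By \eqref{eq:dual}, $\langle a_i,u\rangle=v_i$ and $\langle a_i,u-u_lx_l\rangle=v_i$ for $l\ne i$. By Lemma~\ref{l:couple} and the Cauchy--Schwarz inequality, every entry of $\bD v$ outside system $i$ has variance at least $v_i^2/\tau$. These are at least half of the entries, because $n\ge3m$. Lemma~\ref{l:ball} gives $v^\top\Gamma v\ge cnv_i^2/\tau$ for all such $v$ and $i$. Hence $\Gamma$ is invertible and
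\[
\eta_i^2:=(\Gamma^{-1})_{ii}=\max_{v\ne0}\frac{v_i^2}{v^\top\Gamma v}\le\frac{C\tau}n.
\]
The set $S$ is ancestral and contains the parents of $j$. So the regression is correctly specified, and its errors are independent of the design. By (C1), the coefficient of $X_i$ is within $L\eta_i$ of $b_{ij}$, and
\[
|\hat\sigma_j-1|\le L/\sqrt{n-m-p}\le2L/\sqrt n\le1/2.
\]
The threshold therefore lies between $L\eta_i$ and $3L\eta_i$. It removes every non-edge, and $|\hat w_{ij}-b_{ij}|\le4L\eta_i$. If $n\ge C\tau t/\beta^2$ this bound is below $\beta$, so every edge with $|b_{ij}|\ge\beta$ is kept.\qed

\subsection{Proof of Theorem \ref{t:lower}}
We use a standard change of measure for adaptive sampling, as in \cite{kcg}. Consider models indexed by $\omega\in\{0,1\}^q$, where $q\ge p/8$. Let $\PP_\omega$ be the law of the whole experiment, and let $\omega^i$ be $\omega$ with bit $i$ flipped. Suppose $\PP_\omega(\hat\omega=\omega)\ge1-\delta$ for all $\omega$. Data processing gives
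\[
\KL(\PP_\omega\|\PP_{\omega^i})\ge(1-\delta)\log\frac1{\PP_{\omega^i}(\hat\omega=\omega)}-\log2.
\]
Under any one model, its $q$ neighbors are output with total probability at most $\delta$. So the average of $\PP_{\omega^i}(\hat\omega=\omega)$ over $(\omega,i)$ is at most $\delta/q$. Jensen's inequality and $q/\delta\ge8$ give
\begin{equation}\label{eq:cube}
\frac1{q2^q}\sum_{\omega,i}\KL(\PP_\omega\|\PP_{\omega^i})\ge(1-\delta)\log\frac q\delta-\log2\ge\frac12\log\frac q\delta\ge\frac t4.
\end{equation}
By the chain rule, each divergence is a sum over systems of the expected number of samples times the divergence of one sample. In both families below, bit $i$ controls its own block of nodes, and leftover nodes are isolated.

\paragraph{Part (i).}
Take $q=\lfloor p/2\rfloor\ge p/3$ pairs and put $y=1+\beta^2$. In one state a pair has the edge $1\to2$ with weight $\beta/\sqrt y$ and error variances $(1,1/y)$. In the other state the two nodes exchange roles. The standardized weight is $\beta$, so these models lie in $\mathcal M$. Both states have unit marginal variances and the same covariance. Thus only systems that target a pair can distinguish its states.

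Put $s=1/\alpha$. When node $1$ is targeted, the two laws are
\[
X_1\sim\Nor(0,s^2),\quad X_2\mid X_1\sim\Nor(\beta X_1/\sqrt y,\,1/y)
\]
and
\[
X_1\sim\Nor(0,s^2/y),\quad X_2\mid X_1\sim\Nor(0,1).
\]
Add the divergences in the two directions. The marginal laws contribute $\beta^4/(2y)$, or zero if $s=0$. The conditional laws contribute $\beta^4/(2y)+\beta^2s^2/y$. Each divergence is thus at most $\beta^4+\beta^2s^2$, and targeting node $2$ is symmetric.

Every interventional sample targets at most one pair. With a budget of $n_{\rm int}$ such samples, the left side of \eqref{eq:cube} is at most $n_{\rm int}(\beta^4+\beta^2s^2)/q$. A topological order determines $\omega$, so (i) follows.

\paragraph{Part (ii).}
If $\tau<6$, part (i) already gives $n\ge t/(6\beta^2)\ge\tau t/(36\beta^2)$. Otherwise put $M=\sqrt{\tau/6}\ge1$. Take $q=\lfloor p/4\rfloor\ge p/8$ blocks with unit error variances, where block $i$ has the equations
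\begin{gather*}
X_1=\epsilon_1,\qquad X_2=MX_1+\epsilon_2,\qquad X_3=X_2-MX_1+\epsilon_3,\\
X_4=2X_2+X_3+\omega_i\frac\beta M Z+\epsilon_4,\qquad Z:=X_3-X_2+MX_1.
\end{gather*}
The edge $1\to4$ has weight $\omega_i\beta$, so $G$ determines $\omega$. All other edges have weights of magnitude at least $1$. The left side of \eqref{eq:tau} is at most $\max\{2+2M^2,6\}\le\tau$, so these models lie in $\mathcal M$.

We have $Z=\epsilon_3$ unless node $3$ is targeted, in which case $Z=X_3-\epsilon_2$. Hence $\EE Z^2\le2$ in every system. Flipping $\omega_i$ changes at most the conditional mean of $X_4$, so one sample contributes divergence at most $\beta^2\EE Z^2/(2M^2)\le6\beta^2/\tau$. By \eqref{eq:cube}, $n\ge\tau t/(24\beta^2)$.\qed

\subsection{Proof of Corollary \ref{c:minimax}}
The lower bounds are Theorem~\ref{t:lower}. For the upper bounds, Gaussian variables allow $K=2$, so all constants are universal. Since $\beta\le1\le\alpha$, we have $\gamma(\beta,1/\alpha)\ge(\beta^4+\beta^2/\alpha^2)/2$.

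For $\alpha<\infty$, apply Theorems~\ref{t:shared} and~\ref{t:edges} at level $\delta/2$. The side conditions of Theorem~\ref{t:edges} follow from $n\ge pm$, $p\ge4$ and $m\ge Ct$. This proves the claim about allocations, and the smallest admissible allocation has the stated total. For $\alpha=\infty$, apply Theorems~\ref{t:general} and~\ref{t:edges} at level $\delta/2$, with $m=\lceil Ct/\beta^4\rceil$ and $n_0=2m+\lceil C(p+\tau t)/\beta^2\rceil$. Then $n_0+pm$ again has the stated order.\qed

\end{document}
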